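# An $O((\log n)^{1/3})$-approximation algorithm for facility layout with a freely chosen network of crossroads

Claude

*Autonomous unpublished manuscript*

We study the Multi-Crossroad Facility Layout Problem (`MCFLP`), in which the path network is optimized together with the positions of $n$ one-dimensional departments. Any planar network is allowed in which at most $\Delta$ paths meet at a crossroad and crossroads are at least one path width apart. The number of crossroads and the floor area are unrestricted, and every department is assumed to be at least as long as a path is wide. T-row and multi-bay layouts are feasible solutions for $\Delta=3$.

For arbitrary non-negative transport weights we give a deterministic polynomial-time $O((\log n)^{1/3})$-approximation algorithm. The same ratio follows for designing a tree of bounded degree on the departments, for data arrangement on complete trees and for minimum logarithmic arrangement. To our knowledge, no ratio $o(\log n)$ was known for these problems on general inputs. The main step is a partitioning theorem. If a fraction $\varepsilon$ of the weight can be deleted such that parts of size at most $s\ge2$ remain, then deleting a fraction at most $6\varepsilon$ suffices to find parts of size $s^{O(1/\sqrt\varepsilon)}$ in polynomial time.

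**Key words.** Facilities planning and design; Approximation algorithms; Network design; Graph partitioning

## 1 Introduction

The T-Row Facility Layout Problem (`TRFLP`) of Dahlbeck [8] adds one crossroad to the Single-Row Facility Layout Problem (`SRFLP`). In the experiments of [8] this lowers the optimal value considerably, and it is pointed out there that real factories contain several crossroads. For a new factory, the planner therefore has to decide which path network to build as well as where to put the departments. We consider both decisions together.

An instance of the `MCFLP` consists of departments $[n]:=\{1,\dots,n\}$, $n\geq 2$, rational weights $w_{ij}=w_{ji}\ge0$ with $w_{ii}=0$, a path width $w_{path}>0$, lengths $\ell_i\ge w_{path}$ and an integer $\Delta\ge3$. A *layout* consists of two parts.

- The *network* is a finite connected planar graph of maximum degree at most $\Delta$ whose edges have length at least $w_{path}$. We regard its edges as line segments.
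- Each department $i$ occupies a simple curve of length $\ell_i$ in the network, with center $p_i$. The curve may pass crossroads, as the central department of a T-row layout does. After their end points are removed, the curves must be pairwise disjoint.

With $d$ denoting the shortest-path distance, we look for

$$
OPT:=\inf_{\text{layouts}}\ \sum_{\substack{i,j\in[n]\\ i<j}} w_{ij}\,d(p_i,p_j).
$$

For $\Delta=3$ all crossroads have the shape of a T, and $\Delta=4$ also admits an X. Loops are allowed. The network only specifies transport distances: we do not require a drawing to scale in a given hall.

**Example 1.** *Let $n=7$, $\Delta=3$, $w_{path}=1$ and $\ell_i=4$, $i\in[7]$. The non-zero weights are $w_{1j}=1$, $j=2,\dots,7$.*

*a) A single row with department 1 in the middle has value $2(4+8+12)=48$.*

*b) The best T-row layout with department 1 on the crossroad has value $3+4+4+7+8+8=34$.*

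*c) Take a binary tree with unit edges and leaf depths $2,2,3,3,3,3$, and attach a seventh leaf to its root. Turn each leaf into a T-crossroad and center a department on it, with department 1 on the seventh leaf. The value is $3+3+4+4+4+4=22$.*

### 1.1 Literature Review

Exact approaches for prescribed path structures are given in [8] for T-row and 3-Bay layouts and in [9] for further multi-bay and combined cell layouts. The `SRFLP` with equal lengths is the minimum linear arrangement problem, for which the ratio $O(\sqrt{\log n}\log\log n)$ is proved in [6, 11].

Choosing a network of bounded degree for given weights is known as demand-aware network design [3]. Finding the best tree of maximum degree three on the departments is $\mathcal{NP}$-hard [20], even if the positive weights form a tree [12]. Approximation algorithms are available for unit weights forming a tree [12] and for networks restricted to caterpillars [16].

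In the data arrangement problem, the departments are assigned to the leaves of a complete tree [5, 19]. In the minimum logarithmic arrangement problem, they are ordered and each pair pays the logarithm of its distance [7]. The latter problem has an $O(\log k)$-approximation on graphs of treewidth $k$ [21]. For the tree design problem and both arrangement problems the ratio $O(\log n)$ is trivial, and we know of no asymptotically better guarantee for general inputs.

Our approach relies on partitions into small parts. Suppose that parts of size $s$ can be obtained by cutting a fraction $\varepsilon$ of the weight. Linear programming yields parts of comparable size and a cut of $O(\varepsilon\log s)$, see [18]. Random walks find sets of polynomially larger volume and conductance $O(\sqrt\varepsilon)$ [2, 17, 24]. Guarantees of these two types would lead to the exponents $1$ and $1/2$, respectively, in our analysis. Combining personalized PageRank [1] with flows gives conductance $O(\varepsilon)$ under the additional assumption that the set sought is well connected [23].

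Several of our tools are known. We use the labeling algorithm of Kleinberg and Tardos [14]; its use for clustering with lists of allowed centers appears in [15]. The lower bound uses the decomposition of planar graphs in [13, 10]. Controlling the logarithm of a superharmonic function goes back to Moser [22], and deriving smoothness of a random walk from its entropy is a standard method, see [4].

### 1.2 Our Contribution

Let $W:=\sum_{i<j}w_{ij}$ and $L:=\lceil\log_{\Delta-1}n\rceil$. Our main result, Theorem 5, is a deterministic polynomial-time algorithm for the `MCFLP` whose layout has value

$$
O\big(OPT^{2/3}\,(W\,w_{path}\,L)^{1/3}\big)\le O(L^{1/3})\cdot OPT .
$$

The constants are absolute. The algorithm builds a tree, but the guarantee holds against all admissible planar networks. Theorem 6 transfers the ratio to the three problems from the literature named above.

The central step is Theorem 4. It loses only a constant factor in the cut, raises the size of the parts to the power $O(1/\sqrt\varepsilon)$, and makes no assumption on their internal connectivity. We show that some partition with a small cut has each of its parts contained in the largest entries of one PageRank vector. This turns the size constraints into lists of allowed labels.

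## 2 From Single Rows to Trees

We may assume $W>0$. From now on we scale the data such that $w_{path}=1$ and $\sum_{i,j\in[n]}w_{ij}=1$, where the sum runs over ordered pairs. The objective is then a fixed multiple of the *average distance* $\sum_{i,j}w_{ij}d(p_i,p_j)$. We put $b:=\Delta-1$. For an ordering $\sigma\colon[n]\to[n]$ let

$$
\Phi(\sigma):=\sum_{i\ne j}w_{ij}\big(1+\lceil\log_b|\sigma(i)-\sigma(j)|\rceil\big).
$$

It suffices to find an ordering for which $\Phi$ is small.

**Proposition 1.** *Given $\sigma$, one can construct in polynomial time*

*a) a tree on $[n]$ with unit edges, maximum degree at most $\Delta$ and average distance at most $2\Phi(\sigma)$;*

*b) a layout with average distance at most $12\Phi(\sigma)$.*

*Proof.* a) Let $B$ be the tree on $\{0,\dots,n-1\}$ in which $z\ge1$ has the parent $\lfloor(z-1)/b\rfloor$. List its vertices in depth-first preorder. The subtree of $z$ is then an interval of the list, whose length we call $n_z$. Assign the departments to the list in the order $\sigma$, shifted cyclically by a uniformly random amount.

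Let $g=|\sigma(i)-\sigma(j)|\geq 1$ and $k=\lceil\log_b g\rceil$. The edge above $z$ separates $i$ and $j$ for at most $2\min\{g,n_z\}$ of the $n$ shifts. Vertices of equal height have disjoint subtrees, so the numbers $n_z$ of the vertices of height less than $k$ sum to at most $kn$. A vertex $z\geq1$ of height at least $k$ has a descendant with number at least $b^kz$, so there are at most $n/b^k\le n/g$ such vertices. The expected distance between $i$ and $j$ is therefore at most

$$
\frac2n\sum_{z\ge1}\min\{g,n_z\}\le2(k+1).
$$

We take the best shift.

b) Subdivide the edge above each $z\geq 1$ by a vertex $z'$, and give the root a new neighbor $0'$. Attach a new vertex $z''$ to every $z'$. All these edges get length one. If department $i$ is assigned to $z$, attach two edges of length $\max\{1,\ell_i/2\}$ to $z''$ and place $i$ along them with center $z''$. This is a layout, and a distance $D\ge1$ in $B$ becomes at most $2D+4\le6D$. □

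## 3 The Multi-Crossroad Facility Layout Problem

In Section 3.1 we show that a good layout implies the existence of good partitions, and we state the algorithm. Section 3.2 explains how to find such partitions. The approximation ratio is derived in Section 3.3.

For $A,A'\subseteq[n]$ we write

$$
w(A,A'):=\sum_{i\in A,\,j\in A'}w_{ij},\qquad \pi_i:=\sum_{j\in[n]}w_{ij},\qquad \pi(A):=\sum_{i\in A}\pi_i .
$$

The *cut* of a partition $\mathcal P$ of $[n]$ is $\operatorname{cut}(\mathcal P):=\sum_{S\in\mathcal P}w(S,[n]\setminus S)$. This is the fraction of the weight between different parts.

### 3.1 Our Algorithm

For $\gamma\ge1$ we call the weights *$\gamma$-separable* if, for every $\varepsilon\in(0,1]$, there is a partition with cut at most $\varepsilon$ whose parts have at most $b^{\gamma/\varepsilon}$ elements.

We use the following theorem of Klein, Plotkin and Rao [13], see also [10]. There is a constant $C\ge2$ such that, for every $R>0$ and every planar graph with non-negative edge lengths, the vertices have a random partition with two properties: vertices in the same part have distance at most $R$ in the graph, and any two vertices $u,v$ are separated with probability at most $C\,d(u,v)/R$.

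**Proposition 2.** *In every layout the centers have pairwise distance at least $1/2$. If points $p_1,\dots,p_n$ of a network have pairwise distance at least $1/2$ and average distance $\bar d$, then the weights are $8C\bar d$-separable.*

*Proof.* A path of length less than $1/2$ between two centers contains at most one vertex. If it contains none, one center is an inner point of the other department, because all lengths are at least one. If it contains a vertex, this vertex is an inner point of both departments. Both cases are excluded.

For the second statement, subdivide the network at the points $p_i$ and apply the cited theorem with $R=C\bar d/\varepsilon\ge1$. The induced partition of $[n]$ has expected cut at most $\varepsilon$, so some outcome has cut at most $\varepsilon$.

A path of length at most $R$ contains at most $R+1$ vertices of the original network. Hence the ball of radius $R$ around $p_i$ is covered by at most $\Delta^{R+2}$ paths of length at most $R$. Each of them contains at most $2R+1$ of the points. So each part has at most

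$$
(2R+1)\Delta^{R+2}\le\Delta^{4R}\le b^{8R}
$$

elements. □

Algorithm 1 calls a procedure $\mathrm{Partition}(\varepsilon,K)$, described in Section 3.2, which always returns a partition into parts of size at most $K$. The algorithm does not need to know $\gamma$.

---

**Algorithm 1:** Approximation algorithm for the `MCFLP`

**Input:** An instance of the `MCFLP`.

**Output:** An ordering $\sigma$ and a layout.

1. Set $h\leftarrow\lceil\log_2L\rceil$ and $\mathcal Q_h\leftarrow\{[n]\}$.
2. For $k=0,\dots,h-1$, run $\mathrm{Partition}(\varepsilon,b^{2^k})$ for $\varepsilon=1,\frac12,\dots,2^{-k}$, and let $\mathcal Q_k$ be a result with the smallest cut.
3. Number the parts of each $\mathcal Q_k$. Let $\sigma$ sort the departments lexicographically by their parts in $\mathcal Q_h,\mathcal Q_{h-1},\dots,\mathcal Q_0$.
4. Return $\sigma$ and the layout of Proposition 1.

---

### 3.2 A labeling model for the partitions

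Departments with $\pi_i=0$ are returned as singletons, so in this section we assume $\pi_i>0$, $i\in[n]$. Let $\varepsilon\in(0,1]$ be rational. For each $c\in[n]$ we solve the linear system

$$
(1+\varepsilon)\pi_i\,r_c(i)-\sum_{j\in[n]}w_{ij}\,r_c(j)=
\begin{cases}\varepsilon,& i=c,\\ 0,& i\ne c,\end{cases}
\qquad i\in[n]. \tag{1}
$$

The vector $(\pi_ir_c(i))_{i\in[n]}$ is a personalized PageRank vector with seed $c$. The matrix of (1) is strictly diagonally dominant with positive diagonal and non-positive off-diagonal entries, so the solution is unique and non-negative. From (1) we read off

$$
\sum_{i}\pi_ir_c(i)=1,\qquad \pi_cr_c(c)\ge\frac\varepsilon2,\qquad \sum_jw_{ij}r_c(j)\le(1+\varepsilon)\pi_ir_c(i). \tag{2}
$$

Moreover, $r_c$ is positive on all departments connected to $c$ by positive weights. It attains its maximum at $c$, because $r_c(i)\le\max_jr_c(j)/(1+\varepsilon)$ for $i\ne c$. Thus

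$$
x_c(i):=\ln\frac{r_c(c)}{r_c(i)}
$$

is non-negative and finite for all $i$ connected to $c$.

The procedure $\mathrm{Partition}(\varepsilon,K)$ allows the label $c$ for the $\min\{K,n\}$ departments with the largest values $\pi_ir_c(i)$. Each department also gets a private label. A labeling defines a partition, and all its parts have at most $K$ elements. Minimizing the cut over the allowed labelings is a uniform metric labeling problem, in which forbidden labels have a prohibitively large assignment cost. This problem has a deterministic polynomial-time $2$-approximation [14]. The procedure returns the partition found by that algorithm.

We have to show that an allowed labeling with a small cut exists. The next proposition provides one of its parts. The random walk in the proof is used only in the analysis.

**Proposition 3.** *Let $s\ge2$ and $\Lambda:=384\,\varepsilon^{-1/2}\ln s$. Let $\emptyset\ne U\subseteq[n]$ and $m:=\pi(U)$, and let $\mathcal S$ be a partition of $U$ into sets of size at most $s$ with*

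$$
\sum_{S\in\mathcal S}w(S,[n]\setminus S)\le3\varepsilon .
$$

*Then there are $S\in\mathcal S$, $c\in S$ and $\emptyset\ne A\subseteq S$ such that $x_c(i)\le\Lambda$ for all $i\in A$ and*

$$
w(A,S\setminus A)\le\frac{\varepsilon}{4\sqrt m}\,\pi(A).
$$

*Proof.* We run a random walk inside the sets of $\mathcal S$ until its density is smooth. We show that $x_c$ has not grown much by then, and we take $A$ as a level set of the truncated density.

Splitting a set of $\mathcal S$ into its components with respect to the positive weights changes none of the boundary weights. So we assume that all sets are connected. Let $S_c$ be the set containing $c\in U$.

*a) The random walk.* Let $(X_t)_{t\ge0}$ be the continuous-time Markov chain on $U$ that jumps from $i$ to $j\in S_i$ at rate $w_{ij}/\pi_i$. We start it in the stationary distribution $(\pi_i/m)_{i\in U}$. Define $\rho$ by

$$
\Pr[X_0=c,\ X_t=i]=\pi_i\,\rho_t(c,i).
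$$

For $t>0$ we have $\rho_t(c,i)>0$ exactly if $i\in S_c$. We abbreviate $\rho_i=\rho_t(c,i)$ and $x_i=x_c(i)$. Stationarity and the forward equation give

$$
\sum_{c\in U}\rho_t(c,i)=\frac1m,\qquad \pi_i\frac{d\rho_i}{dt}=\sum_{j\in S_c}w_{ij}(\rho_j-\rho_i),\quad i\in S_c. \tag{3}
$$

For an expression $Y$ that depends on $c,i,j$ and is symmetric in $i,j$, let

$$
\langle Y\rangle:=\sum_{c\in U}\ \sum_{\substack{i,j\in S_c\\ i<j}}w_{ij}\,Y .
$$

Note that $\langle\rho_i+\rho_j\rangle\le\sum_{c,i}\pi_i\rho_i=1$.

Let $H(t)$ be the conditional entropy of $X_t$ given $X_0$, in natural units, and let $G(t):=\mathbb E[x_{X_0}(X_t)]$. Both functions are continuous for $t\geq 0$ and differentiable for $t>0$. Further, $H(0)=G(0)=0$ and $H(t)\le\ln s$. By stationarity, $H(t)$ differs from $-\sum_{c,i}\pi_i\rho_i\ln\rho_i$ by a constant. Hence (3) yields

$$
H'=\Big\langle(\rho_i-\rho_j)\ln\frac{\rho_i}{\rho_j}\Big\rangle\ge0,\qquad G'=\big\langle(\rho_i-\rho_j)(x_j-x_i)\big\rangle .
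$$

*b) The variation of $x_c$.* Let $\psi(y):=e^y-1-y\ge0$ and

$$
F:=\big\langle\rho_i\,\psi(x_i-x_j)+\rho_j\,\psi(x_j-x_i)\big\rangle .
$$

For $i\in S_c$, the last inequality in (2) says $\sum_{j\in[n]}w_{ij}\big(r_c(j)/r_c(i)-1\big)\le\varepsilon\pi_i$. Each term with $j\notin S_c$ is at least $-w_{ij}$, so

$$
\sum_{j\in S_c}w_{ij}\big(e^{x_i-x_j}-1\big)\le\varepsilon\pi_i+w(\{i\},[n]\setminus S_i).
$$

We multiply by $\rho_i$ and sum over $c$ and $i$. The left-hand side becomes $F-G'$. By (3), the right-hand side becomes at most $\varepsilon+3\varepsilon/m$. Since $m\le1$, we obtain

$$
F\le\beta+G',\qquad\text{where }\beta:=\frac{4\varepsilon}m. \tag{4}
$$

*c) The growth of $G$.* For $u,v>0$, $y\in\mathbb R$ and $\theta\in(0,1]$ we claim

$$
(u-v)y\le\theta\big(u\,\psi(-y)+v\,\psi(y)\big)+\frac2\theta(u-v)\ln\frac uv . \tag{5}
$$

The claim is invariant under $(u,v,y)\mapsto(v,u,-y)$, so let $\lambda:=\ln(u/v)\ge0$. If $y\le2\lambda/\theta$, the last term alone suffices. Otherwise $y>0$, and $(k+1)!\le 2^kk!$ together with convexity gives

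$$
\frac{\psi(y)}y=\sum_{k\ge1}\frac{y^k}{(k+1)!}\ge e^{y/2}-1\ge e^{\lambda/\theta}-1\ge\frac{e^\lambda-1}\theta=\frac{u-v}{\theta v}.
$$

In this case the term $\theta v\psi(y)$ suffices, and (5) is proved.

We apply (5) with $u=\rho_i$, $v=\rho_j$ and $y=x_j-x_i$, which gives $G'\le\theta F+2H'/\theta$. Inserting (4), we get

$$
G'\le2\theta\beta+\frac4\theta H',\qquad 0<\theta\le\frac12 . \tag{6}
$$

Now let $\delta:=\varepsilon/(16\sqrt m)$ and $T:=\delta^{-2}\ln s$, so that $\beta T=1024\,\varepsilon^{-1}\ln s$. By the mean value theorem there is a time $t\in(0,T)$ with $H'(t)\le\delta^2$. We fix this time. Integrating (6) with $\theta=\sqrt\varepsilon/32$ gives

$$
G(t)\le2\theta\beta T+\frac{4\ln s}\theta=\frac{(64+128)\ln s}{\sqrt\varepsilon}=\frac\Lambda2 . \tag{7}
$$

Inequality (4) and inequality (6) with $\theta=1/2$ give

$$
F(t)\le2\beta+8\delta^2\le\frac{9\varepsilon}m . \tag{8}
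$$

*d) The level set.* We have $(u-v)^2/(u+v)\le(u-v)\ln(u/v)$ and $y^2\le\psi(y)+\psi(-y)$. So the Cauchy–Schwarz inequality, $\langle\rho_i+\rho_j\rangle\le1$ and (8) imply

$$
\langle|\rho_i-\rho_j|\rangle\le\sqrt{H'(t)}\le\delta,\qquad
\big\langle\min\{\rho_i,\rho_j\}\,|x_i-x_j|\big\rangle\le\sqrt{F(t)}\le3\sqrt{\varepsilon/m}.
$$

For $i\in S_c$ put $f_c(i):=\rho_i\max\{0,1-x_i/\Lambda\}$. The second factor lies in $[0,1]$ and is $1/\Lambda$-Lipschitz in $x_i$. Therefore

$$
\langle|f_c(i)-f_c(j)|\rangle\le\delta+\frac{3\sqrt{\varepsilon/m}}\Lambda=\delta+\frac{\varepsilon}{128\sqrt m\,\ln s}\le2\delta .
$$

By (7), we also have $\sum_{c,i}\pi_if_c(i)\ge1-G(t)/\Lambda\ge1/2$. For the level sets $A_{c,z}:=\{i\in S_c: f_c(i)>z\}$, these two bounds read

$$
\sum_{c\in U}\int_0^\infty w(A_{c,z},S_c\setminus A_{c,z})\,dz\le2\delta,\qquad
\sum_{c\in U}\int_0^\infty\pi(A_{c,z})\,dz\ge\frac12 .
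$$

Hence some non-empty $A=A_{c,z}$ satisfies $w(A,S_c\setminus A)\le4\delta\,\pi(A)$. On $A$ the function $f_c$ is positive, so $x_c<\Lambda$ there. □

Repeating this step gives the partitioning theorem.

**Theorem 4.** *Let $\varepsilon\in(0,1]$ be rational and $s\ge2$. Suppose that some partition of $[n]$ into parts of size at most $s$ has cut at most $\varepsilon$. Then, for every integer $K\ge s^{400/\sqrt\varepsilon}$, the procedure $\mathrm{Partition}(\varepsilon,K)$ returns in polynomial time a partition with parts of size at most $K$ and cut at most $6\varepsilon$.*

*Proof.* It suffices to construct an allowed labeling with cut at most $3\varepsilon$.

In every part $S$ of the assumed partition, we first turn each $i$ with $\pi_i<\varepsilon\pi(S)/(2s)$ into a singleton. The values $\pi_i$ of these departments sum to at most $\varepsilon/2$, so the cut is now at most $2\varepsilon$. Any two departments $i,c$ in the same part now satisfy

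$$
\pi_i\ge\frac{\varepsilon}{2s}\,\pi_c . \tag{9}
$$

We refine this partition step by step. Let $U$ be the set of unlabeled departments, initially $[n]$, and let $\mathcal S$ consist of the current parts contained in $U$. As long as the current cut is at most $3\varepsilon$ and $U\neq\emptyset$, Proposition 3 provides $S$, $c$ and $A$. We split $A$ from $S$, give it the label $c$ and remove it from $U$. With $m=\pi(U)$ before the removal, the cut grows by

$$
2w(A,S\setminus A)\le\frac{\varepsilon\,\pi(A)}{2\sqrt m}\le\varepsilon\Big(\sqrt m-\sqrt{m-\pi(A)}\Big).
$$

These bounds telescope to at most $\varepsilon$. So the cut never exceeds $3\varepsilon$, and the process ends with $U=\emptyset$. Merging sets with the same label does not increase the cut.

Suppose that $i$ has received the label $c$. Then $x_c(i)\le\Lambda$, and (9) and (2) yield

$$
\pi_ir_c(i)\ge\frac\varepsilon{2s}\,e^{-\Lambda}\,\pi_cr_c(c)\ge\frac{\varepsilon^2}{4s}\,s^{-384/\sqrt\varepsilon}\ge\frac1K .
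$$

In the last step we used $4s\le s^3$ and $\varepsilon^{-2}\le e^{4/\sqrt\varepsilon}\le s^{6/\sqrt\varepsilon}$. By (2), at most $K$ departments $j$ satisfy $\pi_jr_c(j)\ge1/K$. Thus the label $c$ is allowed for $i$. □

### 3.3 The approximation ratio

**Theorem 5.** *Algorithm 1 is deterministic and runs in polynomial time. If the weights are $\gamma$-separable, its ordering satisfies*

$$
\Phi(\sigma)=O\big(\gamma^{2/3}L^{1/3}\big). \tag{10}
$$

*For every instance of the `MCFLP`, where $\ell_i\ge w_{path}>0$ for all $i\in[n]$, its layout has in the original units the value*

$$
O\big(OPT^{2/3}(W\,w_{path}\,L)^{1/3}\big)\le O(L^{1/3})\cdot OPT .
$$

*Proof.* For $k<h$ we have $2^k\le L-1$, and hence $b^{2^k}<n$. There are $O(h^2)$ calls of the partition procedure, so the running time is polynomial.

Let $\varepsilon_k:=(400\gamma/2^k)^{2/3}\ge2^{-k}$. We claim

$$
\operatorname{cut}(\mathcal Q_k)\le12\,\varepsilon_k,\qquad k=0,\dots,h-1. \tag{11}
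$$

This is clear if $\varepsilon_k>1$. Otherwise the algorithm tries some $\varepsilon\in[\varepsilon_k,2\varepsilon_k)$. By separability, Theorem 4 applies with $s=b^{\gamma/\varepsilon}\ge2$, because

$$
s^{400/\sqrt\varepsilon}=b^{400\gamma/\varepsilon^{3/2}}\le b^{2^k}.
$$

The resulting cut is at most $6\varepsilon$, which proves (11).

For $i\ne j$, let $k$ be the largest index such that $\mathcal Q_k$ separates $i$ and $j$, with $k=-1$ if there is none. Since $\sigma$ is lexicographic, $i$, $j$ and all departments between them lie in one part of $\mathcal Q_{k+1}$. This part has at most $b^{2^{k+1}}$ elements, also if $k+1=h$. So $\lceil\log_b|\sigma(i)-\sigma(j)|\rceil\le2^{k+1}$, and therefore

$$
\Phi(\sigma)\le2+\sum_{k=0}^{h-1}2^{k+1}\operatorname{cut}(\mathcal Q_k). \tag{12}
$$

By (11), the sum is at most $24(400\gamma)^{2/3}\sum_{k<h}2^{k/3}$. This proves (10).

Finally, take any layout and let $\bar d$ be its average distance. By Proposition 2 we have $\bar d\ge1/2$, and (10) holds with $\gamma=8C\bar d$. By Proposition 1, the layout returned has average distance

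$$
O(\bar d^{\,2/3}L^{1/3})\le O(L^{1/3})\,\bar d .
$$

Taking the infimum over all layouts and undoing the scaling completes the proof. □

**Remark 1.** *Apart from the edges carrying the departments, the network of Proposition 1 depends only on $n$ and $\Delta$. This fixed shape costs little. By separability there are partitions $\mathcal Q_k$ with parts of size at most $b^{2^k}$ and cut at most $\gamma/2^k$. For them, (12) gives $\Phi\le2+2\gamma h$. So for all weights this shape admits a layout within a factor $O(1+\log L)$ of the best layout on any admissible network. We do not claim that this layout can be found in polynomial time.*

## 4 Tree Design and Arrangement Problems

We now apply the ordering of Algorithm 1 to the problems from Section 1.1. The parameter $b$, $2\le b\le n$, may be part of the input.

**Theorem 6.** *Let non-negative rational weights $w_{ij}=w_{ji}$ be given, and let $L=\lceil\log_bn\rceil$. Each of the following problems has a deterministic polynomial-time $O(L^{1/3})$-approximation algorithm.*

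*a) Find a tree $B$ on $[n]$ with unit edges and maximum degree at most $b+1$ that minimizes $\sum_{i<j}w_{ij}d_B(i,j)$.*

*b) Assign the departments to distinct leaves of the complete $b$-ary tree of height $L$ with unit edges such that the weighted sum of their distances is minimized.*

*c) For $b=2$, find an ordering $\tau$ that minimizes $\sum_{i<j}w_{ij}\big(1+\lfloor\log_2|\tau(i)-\tau(j)|\rfloor\big)$.*

*Proof.* We scale the weights as before and denote the optimal average cost by $\bar d\ge1$. By (10), it suffices to show that the weights are $O(\bar d)$-separable and that $\sigma$ yields a solution with average cost $O(\Phi(\sigma))$.

a) The two statements are Proposition 2 and Proposition 1a).

b) Separability again follows from Proposition 2. Place the departments on consecutive leaves in the order $\sigma$, with a uniformly random cyclic shift modulo $b^L\le bn$. Two departments with $|\sigma(i)-\sigma(j)|=g$ lie in different subtrees of height $k$ with probability at most $\min\{1,g/b^k\}$. Their expected distance is thus at most

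$$
2\sum_{k\ge0}\min\{1,g/b^k\}\le2(\lceil\log_bg\rceil+2).
$$

We take the best shift.

c) The ordering $\sigma$ has average cost at most $\Phi(\sigma)$. To prove separability, let $R:=\lceil\bar d/\varepsilon\rceil\le2\bar d/\varepsilon$. Divide an optimal ordering into blocks of $2^R$ consecutive positions, with a uniformly random offset. A pair that pays $k\ge1$ per unit of weight has distance less than $2^k$. So it is separated with probability at most $\min\{1,2^{k-R}\}\le k/R$. The expected cut is at most $\bar d/R\le\varepsilon$, and the weights are $2\bar d$-separable. □

## 5 Conclusion and Future Work

We considered facility layouts in which the planar network of crossroads is chosen together with the positions of the departments. With no bound on the number of crossroads or the floor area, and with departments at least as long as a path is wide, we obtained the ratio $O((\log n)^{1/3})$. The same ratio holds for bounded-degree tree design, data arrangement and minimum logarithmic arrangement. The results are asymptotic. We did not optimize the constants and carried out no computational study.

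We have no matching hardness result. If the exponent $400/\sqrt\varepsilon$ in Theorem 4 could be replaced by a constant, then (12) would give the ratio $O(\log\log n)$ for all four problems. For factory planning it would be useful to treat a bound on the number of crossroads, departments much shorter than the path width, and networks that have to fit into a given hall.
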